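# PGA: Pooled Generative Activations and a Cover–Hart Theorem for Split Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous Split Federated Learning (SFL), the server can make up for slow clients by fitting a Gaussian to the activations of each label and training on samples from these Gaussians. Real activations need not be Gaussian, and it has been unclear what such training guarantees. We determine its worst-case behavior over all activations with finite second moments.

Let $M$ be the number of labels and $R$ the least-squares risk of a linear probe on the real activations. If the per-label covariances are replaced by their average, the optimal server-side model has real error at most $4R$, for every $M$. As the cut layer becomes expressive, its error is asymptotically at most twice the Bayes error of the raw data. Both constants are sharp.

Without pooling, the worst-case error of a linear server-side model is $\Theta(\min\{1,MR\})$. An unrestricted server-side model can fall to chance level even as $R\to0$. This failure affects every generator that fits each label separately from finitely many moments.

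## Introduction

In SFL (Thapa et al. 2022), clients compute the first layers of a network and upload the resulting activations to a server, which trains the remaining layers. When uploads are asynchronous, labels held by stragglers become rare in the server's batches. GAS (Yang and Liu 2024) counters this by tracking a mean and a covariance for each label and filling the batches with Gaussian samples. Similar generators are used for classifier calibration (Luo et al. 2021) and one-shot federated learning (Beitollahi et al. 2024).

However, the analysis of GAS takes as a premise that the fitted Gaussians approximate the true activation distributions. Additional data cannot make this premise true. ReLU activations have atoms, and the activations of a wide layer can lie on a set of Gaussian measure zero. The basic question is therefore left open: *when does a model trained on generated activations classify real activations correctly?*

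We answer this question for the model that minimizes the loss on generated activations. The answer depends on whether the labels share a covariance. We call the variant of the GAS generator that averages the covariances Pooled Generative Activations (PGA). Our contributions are as follows:

- **A distribution-free guarantee.** The real error of PGA is at most four times the least-squares risk of a linear probe, for any width and any number of labels. The bound extends to stale and sampled statistics.
- **A Cover–Hart theorem.** At an expressive cut layer, PGA yields the Bayes rule for an effective-resistance cost between labels. Its error is then at most twice the Bayes error.
- **The cost of per-label covariances.** With the GAS generator and a linear server-side model, the first guarantee degrades by a factor of order $M$. We prove matching upper and lower bounds.
- **An impossibility theorem.** With an unrestricted server-side model, no generator that fits each label separately from finitely many moments can guarantee an advantage over random guessing.

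## Related Works

### Learning from Generated Activations

Existing analyses typically transfer guarantees through closeness of distributions. Yang and Liu (2024) assume such closeness. Nguyen et al. (2026) bound the gap between real and generated risk by a Wasserstein distance, which does not vanish for non-Gaussian activations. Shared covariances are already used in practice (Hayes and Kanan 2020; Turazza, Picone, and Mamei 2026), so we claim no novelty for pooling itself.

### Classification from Moments

The optimal classifier for equally likely Gaussians with a shared covariance is linear discriminant analysis (LDA). Its relation to regression is classical (Hastie, Tibshirani, and Buja 1994). Bing, Li, and Wegkamp (2024) use this relation to bound excess risk under Gaussian or sub-Gaussian models. Otsu (1975) showed that optimal nonlinear discriminant features are linear in the posterior probabilities.

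Lanckriet et al. (2002) minimize the worst-case binary error given two moments. Frigyik and Gupta (2012) show that the Gaussian model can badly understate the Bayes error. Luthra, Salunkhe, and Galanti (2026) bound nearest-centroid error by summing sharp pairwise Chebyshev-type bounds.

A pairwise union bound using only the pooled covariance gives $4MR$ in our setting, and Theorem 1 removes the factor $M$. Classifying directly by least squares has the elementary error bound $2R$, so our results do not show that generation beats regression. They show which generators inherit a guarantee of this kind. We are not aware of earlier versions of Theorems 1–4 for general $M$.

## Proposed Method

### Preliminaries

An input $x$ has a label $Y\in\{1,\dots,M\}$, where $M\ge2$. The client-side model maps $x$ to an activation $a\in\mathbb R^m$. Since the aim is to remove the label imbalance caused by stragglers, we evaluate under a real distribution $P$ in which $Y$ is uniform.

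A server-side model $f:\mathbb R^m\to\mathbb R^M$ predicts $\arg\max_y f_y(a)$, with ties going to the smallest label. Its error probability under $P$ is $\operatorname{err}(f)$. Let $p(x)$ be the vector of posterior label probabilities given the raw input. The Bayes error is $\operatorname{err}^*=\mathbb E[1-\max_y p_y(x)]$.

With $e_y$ the standard basis vectors and $\lambda\ge0$, we measure the quality of the cut layer by

$$
R_\lambda(P)=\min_{W,b}\ \mathbb E\|Wa+b-e_Y\|^2+\lambda\|W\|_F^2,\qquad
\gamma=\min_{W,b}\ \mathbb E\|Wa+b-p(x)\|^2+\lambda\|W\|_F^2 .
$$

Conditioning on $x$ gives

$$
R_\lambda(P)=\mathbb E[1-\|p(x)\|^2]+\gamma\le 2\operatorname{err}^*+\gamma. \tag{1}
$$

We write $\|v\|_A^2=v^\top Av$, use $A^+$ for the pseudoinverse, and use $\mathbf 1$ for the all-ones vector.

### Overall Structure

The server performs three steps.

- **Statistics update.** As in GAS, it keeps the weighted mean $\mu_y$ and covariance $\Sigma_y$ of the activations received for each label. Let $\widehat P$ draw a uniform label and then a received activation according to these weights. We call the statistics *exact* when $\widehat P=P$.
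- **Generation.** It assigns each label a positive continuous density $q_y$ on $\mathbb R^m$.
- **Server-side training.** It minimizes the balanced cross-entropy on generated activations,

$$
J(f)=\frac1M\sum_{y}\mathbb E_{a\sim q_y}\Big[\log\sum_j e^{f_j(a)}-f_y(a)\Big].
$$

This objective isolates what the generated activations teach the server. Over all continuous $f$, its minimizers are $f_y=\log q_y$, up to a function common to all labels. We call such a minimizer the *unrestricted model*.

### Pooled Generative Activations

GAS uses $q_y=\mathcal N(\mu_y,\Sigma_y)$. PGA uses

$$
q_y=\mathcal N(\mu_y,\Sigma),\qquad \Sigma=\frac1M\sum_y\Sigma_y+\lambda I .
$$

Under PGA, $\log q_y$ is affine up to a common function. Consequently, in every class of continuous models that contains the affine maps, a minimizer of $J$ predicts

$$
\hat y(a)=\arg\min_y\|a-\mu_y\|^2_{\Sigma^{-1}} .
$$

This includes sufficiently wide ReLU networks of any depth. We denote such a minimizer by $f^{\rm PGA}$.

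## Theoretical Analysis

For a distribution $Q$ of activations and labels, put $\xi=(a,e_Y)$ and

$$
\Gamma(Q)=\mathbb E_Q[\xi\xi^\top]+\lambda\operatorname{diag}(I_m,0).
$$

We use the following assumptions.

**Assumption 1 (Finite Moments).** $\mathbb E\|a\|^2<\infty$.

**Assumption 2 (Nondegeneracy).** The covariances used by a Gaussian generator are positive definite. For PGA this is automatic when $\lambda>0$.

**Assumption 3 (Coverage).** $\Gamma(P)\preceq\beta\,\Gamma(\widehat P)$ for some $\beta\ge1$.

Exact statistics have $\beta=1$. Assumption 3 also holds when $\widehat P$ is a mixture that gives weight $1/\beta$ to $P$ and the remaining weight to arbitrary stale activations.

Our starting point is a form of the classical LDA–regression correspondence.

**Lemma 1.** *Let $g(a)=Wa+b$ attain $R_\lambda(\widehat P)$, and let*

$$
S=\mathbb E_{\widehat P}\big[(g(a)-e_Y)(g(a)-e_Y)^\top\big]+\lambda WW^\top .
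$$

*Then $\mathbf 1^\top g\equiv1$, $\operatorname{tr}S=R_\lambda(\widehat P)$, $\ker S=\operatorname{span}(\mathbf 1)$, and*

$$
\hat y(a)=\arg\min_y\|g(a)-e_y\|^2_{S^+}.
$$

The proof is in Technical Appendix A. The metric $S^+$ can be arbitrarily ill-conditioned, so a small regression residual does not ensure a correct prediction. The next theorem shows that the resulting errors are nevertheless rare.

**Theorem 1 (Distribution-Free Guarantee).** *Under Assumptions 1–3,*

$$
\operatorname{err}(f^{\rm PGA})\le4\beta\,R_\lambda(\widehat P).
$$

*The constant $4$ cannot be reduced, even for exact statistics and $\lambda=0$.*

**Corollary 1 (Stragglers).** *Fix the client-side model, the arrival schedule, the weights, and $\lambda>0$. Suppose the received activations are independent draws from their class-conditional distributions, and none carries more than a $1/N$ share of its label's weight. Suppose also that $\|a-\mu_Y\|^2_{\Sigma^{-1}}\le\kappa$ almost surely, where $\mu_y$ and $\Sigma$ are the exact statistics. Then*

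$$
\mathbb E\operatorname{err}(f^{\rm PGA})\le 8R_\lambda(P)+(m+M)\exp\Big(-\frac{N}{8(1+\kappa/M)}\Big).
$$

Both bounds are proved in Technical Appendix B. With equal weights, $N$ is the number of activations received for the slowest label, and the ratio of client speeds plays no role. When $\kappa=O(m)$, the slowest label needs about $1+m/M$ activations, up to logarithms. It would need more than $m$ just to make its own covariance nonsingular.

By (1), Theorem 1 gives $\operatorname{err}(f^{\rm PGA})\le8\operatorname{err}^*+4\gamma$ for exact statistics. The correct leading constant is $2$, as in the theorem of Cover and Hart (1967) for the nearest-neighbor rule. To state this result, view the labels as nodes of an electrical network with conductances

$$
c_{yj}=\mathbb E[p_y(x)p_j(x)],
$$

and let $\Omega(y,j)$ denote effective resistance.

**Theorem 2 (Cover–Hart Bound).** *Under Assumptions 1–2 with exact statistics,*

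$$
\operatorname{err}(f^{\rm PGA})\le 2\operatorname{err}^*+\sqrt{2M^3\gamma}. \tag{2}
$$

*Moreover, if $y^*$ is a most probable label given $x$, then*

$$
\mathbb E\big[(p_{y^*}(x)-\tfrac12)_+^2\,\mathbb 1\{\hat y\ne y^*\}\big]\le M^3\gamma/2. \tag{3}
$$

*If $\gamma=0$, then almost surely*

$$
\hat y\in\arg\min_y\sum_k p_k(x)\,\Omega(k,y). \tag{4}
$$

*The constant $2$ multiplying $\operatorname{err}^*$ cannot be reduced, even when $\gamma=0$.*

The proof is in Technical Appendix C. Suppose the cut layer is widened by adding features whose span is dense in $L^2$, and $\lambda\to0$. Then $\gamma\to0$, so the limiting error is at most $2\operatorname{err}^*$ for every data distribution. By (3), the error converges to $\operatorname{err}^*$ itself if almost every input has a label with posterior above $1/2$.

We now turn to generators without pooling.

**Theorem 3 (Per-Label Gaussians, Linear Model).** *Use exact statistics and $q_y=\mathcal N(\mu_y,\Sigma_y)$, and let $f$ minimize $J$ over affine models. Under Assumptions 1–2,*

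$$
\operatorname{err}(f)\le1024\,M R_0(P).
$$

*Conversely, there is an absolute constant $c>0$ with the following property. For all $M\ge3$ and $0<\delta\le c/M$, some $P$ satisfying these assumptions has $R_0(P)\le\delta$ and $\operatorname{err}(f)\ge cM\delta$.*

The proof is in Technical Appendix D. A more expressive server-side model can do much worse. Call a generator *label-wise of order $K$* if $q_y$ is an arbitrary function of $y$ and of the mixed moments of label $y$ up to order $K$. The GAS generator is label-wise of order $2$, as are its diagonal, ridge-regularized, and heavy-tailed variants.

**Theorem 4 (Impossibility of Label-Wise Generation).** *For every $M\ge2$ and $\delta\in(0,1/2)$, there is a width $m$ with the following property. For every $K\ge2$ and every label-wise generator of order $K$ on $\mathbb R^m$, some finitely supported $P$ with nonsingular class covariances satisfies*

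$$
R_0(P)\le\frac\delta4,\qquad \operatorname{err}(f)\ge1-\frac1M-\delta,
$$

*where $f$ is the unrestricted model obtained from exact moments.*

The proof is in Technical Appendix E. On these same distributions, PGA with $\lambda=0$ has error at most $\delta$. For moment-based generators and unrestricted models, sharing information across labels is therefore necessary for any guarantee in terms of $R_0$ alone, and averaging the covariances is sufficient.

## Validation of Theoretical Analysis

We use three exactly solvable instances, all with $\lambda=0$. The first two prove the sharpness claims in Theorems 1 and 2. In both, the labels are $0,\dots,n$, so $M=n+1$.

### Sharpness of the Constant 4

Fix small $\eta,\pi>0$ and put $t=1/2+\eta^2$. Let $\mu_0=\eta e_0$ and $\mu_y=e_y$ for $y\ge1$. Set $a=\mu_Y+\zeta e_Y$, where $\zeta$ equals $-t$ with probability $\pi$ and $t\pi/(1-\pi)$ otherwise.

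The variable $\zeta$ has mean zero and variance $v=t^2\pi/(1-\pi)$. Hence $\Sigma=(v/M)I$, and PGA chooses the nearest mean. For $y\ge1$, the point $(1-t)e_y$ is closer to $\mu_0$ than to $\mu_y$, so the error is at least $n\pi/M$.

The probe $(a_0/\eta,a_1,\dots,a_n)$ gives $R_0\le v(n+\eta^{-2})/M$. Therefore

$$
\frac{\operatorname{err}(f^{\rm PGA})}{R_0}\ge\frac{1-\pi}{t^2\,(1+1/(n\eta^2))}.
$$

The right side tends to $4$ as $n\to\infty$ and then $\eta,\pi\to0$.

### Sharpness of the Constant 2

Fix $0<\eta<1/6$. For each pair $\{i,j\}\subset\{1,\dots,n\}$, create an input with $p_i=p_j=1/2-\eta$ and $p_0=2\eta$. Give these inputs equal probabilities summing to $1/M$. Add one input with a deterministic label for each class, so that every label has probability $1/M$.

Use the one-hot encoding of the input, with one coordinate deleted, as the activation. Then $\gamma=0$. Also $\Sigma\succ0$: the support of every label meets that of label $0$, so a function that is constant on each support is constant everywhere.

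Let $c$ be the conductance between two nonzero labels, and $c'$ the conductance from a nonzero label to $0$. Then $c/c'=(1/2-\eta)/(2\eta(n-1))$. The Laplacian grounded at $0$ is $(nc+c')I-c\mathbf 1\mathbf 1^\top$, which gives

$$
\Omega(i,j)=\frac2{nc+c'}=:r,\qquad \Omega(i,0)=\frac r2\Big(1+\frac c{c'}\Big).
$$

At a pair input, the cost in (4), divided by $r$, tends to $1/2-\eta$ for label $0$ as $n\to\infty$. For every other label its limit is at least $1/2$. Thus PGA predicts $0$ on all pair inputs when $n$ is large, and it is correct on the remaining inputs. Its error ratio is $(1-2\eta)/(1/2+\eta)$, which tends to $2$ as $\eta\to0$.

### Failure of Per-Label Gaussians in Two Dimensions

Theorem 4 needs a large width because it covers all label-wise generators. The GAS generator already fails with three inputs encoded as $(1,0)$, $(0,1)$, and $(0,0)$.

If a label gives these inputs probabilities $(\pi_1,\pi_2,\pi_3)$, then at input $i$,

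$$
-2\log q_y=1/\pi_i+\log(\pi_1\pi_2\pi_3)+\text{const}.
$$

Take two labels with probabilities $(1-2\delta,\delta,\delta)$ and $(\delta,1-\delta-\eta,\eta)$, with $\delta$ small. For sufficiently small $\eta$, the unrestricted model assigns the first input to the second label. Its error is at least $1/2-\delta$. In contrast, (3) shows that PGA attains $\operatorname{err}^*=\delta+\eta/2$.

## Conclusion

Gaussian generation does not require Gaussian activations. With a pooled covariance, its error is within a factor $4$ of the linear-probe risk, and within a factor $2$ of the Bayes error at an expressive cut. Separate covariances cost a factor of order $M$ for linear models. For unrestricted models, label-wise generation from moments admits no comparable guarantee.

**Limitations:** The theorems concern exact minimizers of the loss on generated activations. They do not cover early stopping, batches that mix real and generated activations as GAS does, or the convergence of client-side training. The PGA decision rule is linear, so its guarantee is weak at a cut with large $R_\lambda$. The lower bounds are worst-case statements, and we do not claim that the factor $M^3$ in Theorem 2 is optimal.

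## Technical Appendix

### A. Proof of Lemma 1

Translate the activations so that $\sum_y\mu_y=0$. Put

$$
U=[\mu_1,\dots,\mu_M],\quad \Pi=I-\mathbf 1\mathbf 1^\top/M,\quad B=U^\top\Sigma^{-1}U,\quad T=\Sigma+UU^\top/M .
$$

The normal equations give $b=\mathbf 1/M$, $W=U^\top T^{-1}/M$, and $S=(\Pi-WU)/M$. Since $U\mathbf 1=0$, we have $\mathbf 1^\top g\equiv1$ and $B\Pi=B$.

The identity $U^\top\Sigma^{-1}T=(I+B/M)U^\top$ yields

$$
W=(MI+B)^{-1}U^\top\Sigma^{-1},\qquad S=(MI+B)^{-1}\Pi,\qquad S^+=M\Pi+B .
$$

Hence $\ker S=\operatorname{span}(\mathbf 1)$ and $S^+g(a)=U^\top\Sigma^{-1}a$. It follows that

$$
\|g(a)-e_y\|_{S^+}^2=\|g(a)\|_{S^+}^2-2\mu_y^\top\Sigma^{-1}a+\mu_y^\top\Sigma^{-1}\mu_y+M-1 .
$$

This differs from $\|a-\mu_y\|^2_{\Sigma^{-1}}$ by a quantity independent of $y$. The trace identity follows from the definition of $S$. ∎

### B. Proof of Theorem 1 and Corollary 1

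**Distribution-free guarantee.** The residual is $g(a)-e_Y=V\xi$, where $V=[W,\ b\mathbf 1^\top-I]$. Since $V\Gamma(\widehat P)V^\top=S$, Assumption 3 bounds its second moment under $P$ by $\beta S$. Define

$$
u_y=(S^+)^{1/2}e_y,\qquad z=(S^+)^{1/2}(g(a)-e_Y).
$$

Then $\mathbb E_P[zz^\top]\preceq\beta I$.

We construct one quadratic form that is large on every error. Order the labels so that $S_{11}\ge\dots\ge S_{MM}$. Apply Gram–Schmidt to $u_2-u_1,\dots,u_M-u_1$, obtaining orthonormal vectors $v_2,\dots,v_M$. Put

$$
\Psi(z)=\sum_{i=2}^M S_{ii}\langle v_i,z\rangle^2 .
$$

Then $\mathbb E_P\Psi(z)\le\beta\operatorname{tr}S$.

Suppose the true label is $y$ and the prediction is $j\ne y$. Let $k=\max\{y,j\}$ and $d=u_j-u_y$. Because $e_j-e_y$ lies in the range of $S$, Cauchy–Schwarz gives

$$
1=|e_k^\top(e_j-e_y)|^2=|e_k^\top S^{1/2}d|^2\le S_{kk}\|d\|^2 .
$$

By Lemma 1, $\|z-d\|\le\|z\|$, so $\langle z,d\rangle\ge\|d\|^2/2$. Also $d\in\operatorname{span}(v_2,\dots,v_k)$. Therefore

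$$
\Psi(z)\ge S_{kk}\sum_{i=2}^k\langle v_i,z\rangle^2\ge S_{kk}\frac{\langle z,d\rangle^2}{\|d\|^2}\ge\frac14 .
$$

Markov's inequality gives $\operatorname{err}(f^{\rm PGA})\le4\beta\operatorname{tr}S$. ∎

**Stragglers.** We use the matrix Chernoff bound (Tropp 2012). If independent positive semidefinite $D\times D$ matrices have norm at most $\ell$ and their sum has expectation $I$, then the sum has an eigenvalue at most $1/2$ with probability at most $De^{-1/(8\ell)}$.

Write $\Gamma=\Gamma(P)$. The invertible linear map $(a,e_Y)\mapsto(a-\mu_Y,e_Y)$ transforms $\Gamma$ into $\operatorname{diag}(\Sigma,I/M)$. Thus

$$
\xi^\top\Gamma^{-1}\xi=\|a-\mu_Y\|^2_{\Sigma^{-1}}+M\le\kappa+M .
$$

The matrix $\Gamma^{-1/2}\Gamma(\widehat P)\Gamma^{-1/2}$ has expectation $I$. Each received activation contributes an independent term of norm at most $\ell=(\kappa+M)/(MN)$. The deterministic ridge term can be divided into pieces obeying the same bound.

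Assumption 3 therefore holds with $\beta=2$, except with probability at most $(m+M)e^{-1/(8\ell)}$. Evaluating the empirical risk at the population-optimal probe gives $\mathbb E R_\lambda(\widehat P)\le R_\lambda(P)$. The corollary now follows from Theorem 1. ∎

### C. Proof of Theorem 2

Conditioning on $x$ gives $S=L+Z$, where

$$
L=\mathbb E[\operatorname{diag}(p)-pp^\top],\qquad Z=\mathbb E[(g-p)(g-p)^\top]+\lambda WW^\top .
$$

Here $Z\succeq0$, $Z\mathbf 1=0$, and $\operatorname{tr}Z=\gamma$. The matrix $L$ is the Laplacian of the label network:

$$
v^\top Lv=\sum_{k<l}c_{kl}(v_k-v_l)^2 .
$$

**Exact case.** If $\gamma=0$, then $S=L$ and $g=p$ almost surely. Lemma 1 shows that the network is connected, so $\Omega(k,y)=\|e_k-e_y\|^2_{L^+}$. Now (4) follows from Lemma 1 and the identity

$$
\sum_kp_k\|e_k-e_y\|^2_{L^+}=\|p-e_y\|^2_{L^+}+\sum_kp_k\|e_k-p\|^2_{L^+}.
$$

**General case.** Fix $y\ne j$ and let $\mathcal V=\{v:v_y=1,\ v_j=0\}$. Let $w\in\mathcal V$ be the vector $S^+(e_y-e_j)/\|e_y-e_j\|_{S^+}^2$, shifted by a multiple of $\mathbf 1$. Since $Sw$ is a multiple of $e_y-e_j$, the vector $w$ minimizes $v^\top Sv$ on $\mathcal V$. By Lemma 1, $\hat y=j$ implies $w^\top g\le1/2$.

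Let $w^0$ minimize $v^\top Lv$ on $\mathcal V$. Clipping coordinates to $[0,1]$ does not increase this energy, so we may take $w^0\in[0,1]^M$. This is the maximum principle for voltages (Doyle and Snell 1984).

Put $d=w-w^0$. Then $d_y=d_j=0$, and optimality of $w^0$ gives $d^\top Lw^0=0$. Hence

$$
d^\top Ld+w^\top Zw=w^\top Sw-(w^0)^\top Lw^0\le(w^0)^\top Zw^0\le\gamma\|w^0-\tfrac12\mathbf 1\|^2\le\frac{M\gamma}4 . \tag{5}
$$

Define $\zeta_{yj}=|d^\top p|+|w^\top(g-p)|$. Since $(w^0)^\top p\ge p_y$, the event $\hat y=j$ implies $p_y-1/2\le\zeta_{yj}$.

When $p_y>1/2$, Cauchy–Schwarz gives

$$
(d^\top p)^2\le(1-p_y)\sum_{k\ne y}p_kd_k^2\le\sum_{k\ne y}p_yp_k(d_k-d_y)^2 .
$$

The right side has expectation at most $d^\top Ld$. Together with (5), this yields

$$
\mathbb E\big[\zeta_{yj}^2\mathbb 1\{p_y>1/2\}\big]\le2(d^\top Ld+w^\top Zw)\le M\gamma/2 .
$$

Summing over ordered pairs proves (3).

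Finally, let $t=(p_{y^*}-1/2)_+\mathbb 1\{\hat y\ne y^*\}$. Whether or not $\hat y=y^*$,

$$
1-p_{\hat y}\le2(1-p_{y^*})+2t .
$$

Taking expectations and using $\mathbb Et\le\sqrt{M^3\gamma/2}$ proves (2). ∎

### D. Proof of Theorem 3

A minimizer exists because the Gaussians have full support, which makes $J$ coercive modulo common shifts of the logits. Let $\Phi$ be the standard normal distribution function, and let $\mathbb E_k$ denote expectation under $\mathcal N(\mu_k,\Sigma_k)$.

**Upper bound.** Take $g$ and $S$ from Lemma 1 with $\lambda=0$. Fix a label $y$, and put $v=MS_{yy}$ and $h=(128v)^{-1/2}$. We show that its conditional error is at most $1024Mv=8M/h^2$. We may assume $h^2>8M$, so $h>4$ and $v<1/64$.

Let $\sigma_y(a)$ be the softmax probability of $y$ under $f$. Perturb only the logit $f_y$, in the affine direction $g_y-1/2$. Optimality gives

$$
\sum_k\mathbb E_k\big[(\sigma_y-\mathbb 1\{k=y\})(g_y-\tfrac12)\big]=0 .
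$$

With $r_k=g_y-\mathbb 1\{k=y\}$, the $k$th integrand is at most

$$
-\tfrac14|\sigma_y-\mathbb 1\{k=y\}|+(|r_k|-\tfrac14)_+ .
$$

Under $\mathbb E_k$, the variable $r_k$ is Gaussian. Its second moment equals the real one and is at most $v$. Thus $|r_k|\le1/8+\sqrt v\,|G|$ for a standard normal $G$. Using $\mathbb E[|G|\mathbb 1\{|G|>t\}]\le e^{-t^2/2}$, we obtain

$$
\mathbb E_y[1-\sigma_y]\le4\sum_k\mathbb E_k(|r_k|-\tfrac14)_+\le4M\sqrt v\,e^{-h^2}\le\tfrac M2e^{-h^2}.
$$

For $j\ne y$, the event $f_y-f_j\le0$ implies $1-\sigma_y\ge1/2$. Its Gaussian probability under label $y$ is therefore at most

$$
Me^{-h^2}<(2\pi)^{-1/2}e^{-(h+1)^2/2}\le\Phi(-h).
$$

The strict inequality uses $h^2-(h+1)^2/2\ge7h^2/32>\log M+1$.

Thus the mean of $f_y-f_j$ exceeds $h$ times its standard deviation. Both quantities are the same for real activations. Chebyshev's inequality and a union bound give conditional error at most $M/h^2$, which proves the claim. Averaging the bounds $1024M^2S_{yy}$ over $y$ gives $1024MR_0$.

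**Lower bound.** Use labels $0,\dots,n$ with $n=M-1$, and put $\tau^2=\delta/2$. Activations are pairs $(u,z)\in\mathbb R^n\times\mathbb R^n$:

- For label $0$, $u\sim\mathcal N(0,\tau^2I)$ and $z=0$.
- For label $y\ge1$, $u=e_y$. For each $j\ne y$ and each sign, $z=e_y\pm6e_j$ with probability $\tau^2/72$. Otherwise $z=e_y$.

Under label $y\ge1$, the covariance of $z$ is $\tau^2(I-e_ye_y^\top)$. The probe $(1-\sum_ju_j,u_1,\dots,u_n)$ has risk $2n\tau^2/M<\delta$.

Put $s=7/(4\tau^2)$, and consider the model $f_0=0$, $f_j=4s(u_j+z_j-7/4)$. On generated data, each gap between the true logit and another logit has the form $4sD$. Here $D$ is either the constant $1/4$, or Gaussian with variance $\tau^2$ and mean at least $7/4$. In the Gaussian case,

$$
\mathbb E\log(1+e^{-4sD})\le4\,\mathbb Ee^{-sD}\le4e^{-49/(32\tau^2)} .
$$

In the constant case the left side is at most $e^{-s}$, which is smaller. Cross-entropy is at most the sum of these pairwise losses, so this model has $J<4Me^{-3/(2\tau^2)}$.

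To make the covariances nonsingular, replace each activation by a draw from $\mathcal N(\mu_y,I)$ with probability $\varepsilon\le1/2$. Means are unchanged and covariances only increase. For sufficiently small $\varepsilon$, the strict bounds on the probe risk and on $J$ persist.

Now let $f$ minimize $J$. Each of its logit gaps is nonpositive with Gaussian probability at most

$$
\frac{MJ(f)}{\log2}\le6M^2e^{-3/(2\tau^2)}<\Phi\Big(-\frac3{2\tau}\Big).
$$

The last inequality holds for $\delta\le c/M$ with $c$ small, because $3/2>9/8$. So the mean of every gap exceeds $3/(2\tau)$ times its standard deviation.

Normalize $f_0=0$, and write $f_j=\alpha_j^\top u+\theta_j^\top z-b_j$ and $t_j=\alpha_{jj}+\theta_{jj}-b_j$. The gaps between labels $0$ and $j$, taken under each of these two labels, give

$$
b_j>\tfrac32\|\alpha_j\|,\qquad t_j>\tfrac32|\theta_{jk}|\quad(k\ne j).
$$

In particular, $\theta_{jj}>t_j+b_j/3$. At the real activation $(e_y,e_y+6e_j)$, we therefore have

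$$
f_y=t_y+6\theta_{yj}\le5t_y,\qquad f_j=\alpha_{jy}+\theta_{jy}+6\theta_{jj}-b_j>\tfrac{16}3t_j+\tfrac13b_j>5t_j .
$$

This activation is misclassified whenever $t_j\ge t_y$. Every unordered pair of nonzero labels supplies at least one such activation. Hence

$$
\operatorname{err}(f)\ge\frac{1-\varepsilon}M\binom n2\frac{\tau^2}{72}\ge cM\delta
$$

for a sufficiently small absolute $c$. ∎

### E. Proof of Theorem 4

We construct a random instance in which a few coordinates reveal the label, but no label can identify these coordinates from its own moments.

Put $\varepsilon=\delta/(4M)$ and $H=\lceil4/\delta\rceil$. Choose $\rho>0$ so small that $r:=4\sqrt{M\rho/\varepsilon}$ satisfies $HMr\le\delta/4$. In particular, $M\rho\le\varepsilon$. Choose $m$ so that $M(1-(\rho/2)^M)^m\le\delta/4$. With $\omega=(1-\rho)^{M-1}$, define $\varepsilon'\in[0,\varepsilon]$ by

$$
\omega\varepsilon'+(1-\omega)/2=\varepsilon. \tag{6}
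$$

**Step 1: A random table.** Draw $\theta\in\{0,1,*\}^{M\times m}$ with independent entries. Each entry is $*$ with probability $1-\rho$ and a uniform bit otherwise. Given $\theta$ and the true label $y$, draw $z\in\{0,1\}^m$ with independent coordinates as follows:

- If $\theta_{yi}$ is a bit, $z_i$ is that bit, flipped with probability $\varepsilon$.
- If $\theta_{yi}=*$ and column $i$ contains exactly one bit, $z_i$ is that bit, flipped with probability $\varepsilon'$.
- Otherwise $z_i$ is uniform.

**Step 2: Moments that reveal only one row.** Let $I=\{i:\theta_{yi}=*\}$. The real activation $a$ agrees with $z$ outside $I$. With probability $1-\varepsilon$, independently of $z$, it also agrees with $z$ on $I$. Otherwise we set $a_I=V\zeta$, where $\zeta$ is an independent vector satisfying

$$
\mathbb E\zeta^\alpha=\mathbb EG^\alpha-\frac{1-\varepsilon}{\varepsilon}V^{-|\alpha|}\,\mathbb E[z_I^\alpha\mid\theta,y],\qquad1\le|\alpha|\le K .
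$$

Here $\alpha$ is a multi-index and $G$ is standard Gaussian on $\mathbb R^I$. If $I$ is empty, no replacement is needed.

Such a finitely supported $\zeta$ exists for a sufficiently large $V=V(m,K,\varepsilon)$. Indeed, the Gaussian moment vector is interior to the convex hull of $\{(t^\alpha)_{1\le|\alpha|\le K}:t\in\mathbb R^I\}$. Otherwise a separating hyperplane would give a nonzero, nonnegative polynomial with nonpositive Gaussian mean.

Up to order $K$, the block $a_I$ now has the moments of a vector equal to $VG$ with probability $\varepsilon$ and to zero otherwise. Given $\theta$ and $y$, it is independent of the other coordinates. Thus all moments of label $y$ up to order $K$ depend only on the row $\theta_y$, and its covariance is diagonal and positive definite. In particular, $q_y$ depends only on $y$ and $\theta_y$.

**Step 3: A good linear probe.** Call $\theta$ *good* if each of $e_1,\dots,e_M$ occurs as a column. By the choice of $m$, the table fails to be good with probability at most $\delta/4$. At a column equal to $e_k$, the activation is $\mathbb 1\{Y=k\}$, flipped with probability $\varepsilon$. Selecting one such coordinate for each $k$ gives $R_0\le M\varepsilon=\delta/4$.

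**Step 4: Nearly independent scores.** Fix the true label $y$, and regard both $\theta$ and $z$ as random. Let $X_{ki}=\theta_{ki}\oplus z_i$, with stars left unchanged. Complementing $z_i$ and all bits in column $i$ preserves both the joint law and $X$. Hence $z$ is uniform and independent of $X$.

The columns of $X$ are independent. Each $X_{ki}$ equals $*$, $1$, and $0$ with probabilities $1-\rho$, $\rho\varepsilon$, and $\rho(1-\varepsilon)$. This is immediate for $k=y$ and follows from (6) for $k\ne y$. So the law of each row $X_k$ does not depend on the true label.

Next, let $\phi$ and $\psi$ be unit-variance functions of $X_{ki}$ and $(X_{li})_{l\ne k}$, respectively. Subtract constants so that each vanishes when all its arguments are stars. They are then supported on independent events of probabilities $\rho$ and at most $M\rho\le1/2$. It follows that $\mathbb E\phi^2,\mathbb E\psi^2\le2$ and $\|\phi\|_\infty^2\le2/(\rho\varepsilon)$. By Cauchy–Schwarz,

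$$
|\operatorname{Cov}(\phi,\psi)|\le\sqrt{\frac2{\rho\varepsilon}}\sqrt{2M\rho^2}+\sqrt{2\rho}\sqrt{2M\rho}\le r .
$$

We use the theorem of Witsenhausen (1975): for independent pairs $(A_i,B_i)$, the largest correlation between a function of $(A_i)_i$ and a function of $(B_i)_i$ equals the largest such correlation for a single pair. Thus the bound $r$ also holds between $X_k$ and all the other rows. Removing one factor at a time gives, for any $[0,1]$-valued functions $\phi_k$,

$$
\Big|\mathbb E\prod_k\phi_k(X_k)-\prod_k\mathbb E\phi_k(X_k)\Big|\le Mr. \tag{7}
$$

**Step 5: No label can win often.** Condition on $z$. The score $T_k=q_k(z)$ is a function of $X_k$, and its law does not depend on the true label. There are finitely many possible scores, so we may perturb them to remove ties between labels without changing any prediction.

We discretize the ordering by quantiles, a device also used by Guruswami, Manokaran, and Raghavendra (2008). Write $T_y=Q(U)$, where $Q$ is the quantile function of $T_y$ and $U$ is uniform on $(0,1)$. We can construct $U$ from $X_y$ and independent randomness. Put $F(t)=\prod_{k\ne y}\Pr(T_k<t)$.

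Split according to the interval of length $1/H$ that contains $U$. Applying (7), with the auxiliary randomness averaged out, gives

$$
\begin{aligned}
\Pr(y\text{ wins}\mid z,Y=y)
&\le\frac1H+\sum_{l=1}^{H-1}\Pr\Big(\tfrac{l-1}H<U\le\tfrac lH,\ T_k<Q(\tfrac lH)\ \ \forall k\ne y\Big)\\
&\le\frac1H+HMr+\frac1H\sum_{l=1}^{H-1}F\big(Q(\tfrac lH)\big)\\
&\le\frac\delta2+\int_0^1F(Q(u))\,du .
\end{aligned}
$$

The last step uses the monotonicity of $F\circ Q$. The integral is the probability that $y$ wins among independent scores with the same marginals. These marginals do not depend on the true label, so the integrals sum to $1$ over $y$.

The vector $z$ is uniform under every label, and $a=z$ with probability at least $1-\varepsilon$. The real accuracy therefore satisfies

$$
\mathbb E_\theta\big[\operatorname{accuracy}(\theta)+\mathbb 1\{\theta\text{ is not good}\}\big]\le\frac1M+\frac\delta2+\varepsilon+\frac\delta4\le\frac1M+\delta<1 .
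$$

Hence some good table has accuracy at most $1/M+\delta$. Its activation distribution satisfies both claims of the theorem. ∎
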